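# MNL-Bandit with Heterogeneous Consumers: An Efficient Policy That Pays Once per Type and Once per Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer serves $m$ observable consumer types from a catalog of $N$ products. Each type chooses according to its own multinomial logit (MNL) model, and the unknown $m\times N$ matrix of mean utilities has rank $r$. We give a polynomial-time policy whose regret over $T$ periods is of order
$$\frac1\sigma\Big(\sum_{\text{types }i}\frac1{\Delta_i}+\sum_{\text{products }j}\frac1{\Delta'_j}\Big)+\frac{m+N}{\sigma^2}.$$
Here $\Delta_i$ and $\Delta'_j$ are revenue gaps and $\sigma$ is the normalized $r$-th singular value. We have suppressed logarithms and factors depending on the rank, the range of the utilities and the imbalance of the arrival rates. The bound has one term per type and one per product, rather than one per pair, and no factor for the assortment size. The policy knows neither the gaps nor $\sigma$. When gaps are small or zero, the first term can be replaced by $\sqrt{(m+N)T/\sigma}$. A lower bound shows that both the sum over gaps and the factor $1/\sigma$ in front of it are necessary. This answers a question of Agrawal, Avadhanula, Goyal and Zeevi.

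## 1. Introduction

### 1.1. Overview of the problem

An online retailer can show a different assortment to every visitor. To do this well it must learn how each type of consumer values each product, and there are usually far more type–product pairs than it can test. A common remedy is to assume that a few latent factors drive preferences, so that the matrix of utilities has low rank. The number of unknowns then falls from $mN$ to about $r(m+N)$.

It is not clear that the cost of learning falls with it. Low-rank estimation works well when entries are sampled at random, but random assortments lose revenue. A good policy soon restricts each type to its own short list of promising products. The data then lie on a sparse, irregular pattern that depends on the unknown matrix, and the standard guarantees for matrix completion do not apply. This paper shows how to obtain a valid confidence interval for every entry of such a pattern, in polynomial time and at nearly the least possible loss of revenue.

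**Related literature.** For a single type, Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) obtain polylogarithmic regret when the gap between the best and second-best assortments is known. Agrawal et al. (2019) remove this requirement. Their policy is efficient, has worst-case regret $\tilde O(\sqrt{NT})$, and has logarithmic regret on well separated instances. The worst-case rate is optimal (Chen and Wang 2018). Running that policy separately for $m$ types gives $\tilde O(\sqrt{mNT})$.

Kallus and Udell (2020) introduce the low-rank model studied here. They obtain regret of order $r\max(m,N)\log T$, where both the constant and the exploration schedule depend on a separation parameter of the instance. Agrawal et al. (2019) ask for a parameter independent policy for this model. Feature-based MNL policies (Lee and Oh 2024, Lee, Sun and Liu 2024) do not supply one, because with indicator features their bounds are no better than $\sqrt{mNT}$.

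The problem is difficult even when a single product is offered and its reward is observed directly. Jain and Pal (2023) obtain a $T^{2/3}$ rate for general rank and a $\sqrt T$ rate for rank one. Better bounds are known when the types form a few clusters (Lee et al. 2023, Pal et al. 2023, Lu and Zhang 2026) or when there are special "hott" products (Baby and Pal 2024). Katariya et al. (2017) obtain a sum over rows and columns for a different task, finding the largest entry of a rank-one matrix.

The closest work is Jedra et al. (2024). Building on Jun et al. (2019), they linearize the problem around a spectral estimate and treat the remainder as misspecification. For well conditioned, incoherent matrices this gives regret $\tilde O(r^{5/4}(m+N)^{3/4}\sqrt T)$. They leave open whether $\sqrt{(m+N)T}$ is attainable.

### 1.2. Contributions

**A parameter independent, efficient policy.** Theorem 1 bounds the regret by a sum over types and products. The same policy has polylogarithmic regret on well separated instances, regret of order $\sqrt{(m+N)T/\sigma}$ without any separation, and intermediate rates in between. It allows any downward closed constraints, and it runs in polynomial time when they are totally unimodular.

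**Lower bounds.** Theorem 2 gives instances with prescribed gaps on which every policy has regret of order $\sigma^{-1}(\sum_i1/\Delta_i+\sum_j1/\Delta_j')\log T$. For fixed rank, the leading term of Theorem 1 is therefore tight up to logarithms. In particular, low rank alone does not prevent regret of order $mN\log T$.

**Scalar rewards.** The policy also applies to contextual low-rank bandits. On well conditioned instances it lowers the exponent of $m+N$ from $3/4$ to the optimal $1/2$, in polynomial time.

**Outline.** Section 2 formulates the problem and Section 3 describes the policy. Section 4 states the regret bound and its supporting lemmas, which are proved in the appendix. Section 5 proves the lower bound and Section 6 treats scalar rewards.

## 2. Problem formulation

**The choice model.** In period $t$ a consumer of type $i_t\in[m]$ arrives. Types are drawn independently from an unknown distribution $\nu$ with full support, and we write $\chi=\max_i\nu_i/\min_i\nu_i$. The retailer sees the type, offers an assortment $S_t\in\mathcal S_{i_t}\subseteq 2^{[N]}$, and observes the choice.

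Let $\Theta=(\theta_{ij})$ be the unknown utility matrix, and put $v_{ij}=e^{\theta_{ij}}$ and $W_i(S)=\sum_{j\in S}v_{ij}$. A consumer of type $i$ buys $j\in S$, or buys nothing, with probabilities
$$p_{ij}(S)=\frac{v_{ij}}{1+W_i(S)},\qquad p_{i0}(S)=\frac1{1+W_i(S)}.$$
Given the type and the assortment, the choice is independent of the past. A sale earns a known revenue $\rho_{ij}\in[0,1]$, so the expected revenue is $R_i(S)=\sum_{j\in S}\rho_{ij}p_{ij}(S)$.

**Policies and regret.** A policy chooses $S_t$ from the history, the current type and its own randomization. Let $S_i^*$ maximize $R_i$ over $\mathcal S_i$, and let $g_i(S)=R_i(S_i^*)-R_i(S)$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T g_{i_t}(S_t).$$

**Measures of difficulty.** The gaps of type $i$ and of product $j$ are
$$\Delta_i=\min_{S\in\mathcal S_i,\ S\ne S_i^*}g_i(S),\qquad \Delta'_j=\min_i\ \max\Big\{\Delta_i,\ \min_{S\in\mathcal S_i,\ S\ni j}g_i(S)\Big\}.$$
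Ties are allowed and give $\Delta_i=0$. A product has a small gap only if it belongs to a nearly optimal assortment of a type that itself has a small gap. For $\epsilon\ge0$ put
$$\Psi(\epsilon)=\sum_{i=1}^m\frac1{\Delta_i+\epsilon}+\sum_{j=1}^N\frac1{\Delta'_j+\epsilon},\qquad \mu(\epsilon)=\frac{|\{i:\Delta_i<2\epsilon\}|}{m}.$$

Let $r\ge1$ be the rank of $\Theta$, and let $B\ge1$ bound its entries in absolute value. We write
$$n=m+N,\qquad \sigma=\frac{\sigma_r(\Theta)}{\sqrt{mN}},\qquad \kappa=2e^B,\qquad L=\lceil10^4\ln(\kappa nT)\rceil,$$
where $\sigma_r$ is the $r$-th largest singular value. Note that $\sigma\le B\le L$. If the latent vectors of types and products are sampled from fixed, bounded, nondegenerate distributions on $\mathbb R^r$, then $\sigma$ stays bounded away from zero as $m$ and $N$ grow. Norms are Euclidean for vectors and spectral for matrices.

## 3. The proposed policy

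### 3.1. Challenges and overview

After a warm-up we can write $\theta_{ij}=x_i^\top Qy_j$. Here $Q$ is an $r\times r$ matrix, $x_i\in\mathbb R^r$ consists of known weighted averages of row $i$, and $y_j\in\mathbb R^r$ consists of known weighted averages of column $j$. Given estimates $\hat x_i$ and $\hat y_j$, the utility is linear in $rn$ unknowns, apart from the remainder
$$(x_i-\hat x_i)^\top Q\,(y_j-\hat y_j).$$

The first difficulty is that this remainder cannot be ignored. Regression on an irregular design can magnify a systematic error by the square root of the dimension (Lattimore et al. 2020). We therefore measure the remainder and subtract it.

Measuring it is cheap because it is a product of two small factors. About $1/\eta$ random offers estimate each factor to within $\sqrt\eta$, and the product of two independent estimates is nearly unbiased with error about $\eta$. These offers lose about $1/\eta$ in revenue. The retailer already loses that much when it measures $\theta_{ij}$ by offering an $\eta$-optimal assortment $1/\eta^2$ times. After the subtraction, the data follow a linear model with independent, nearly centered noise.

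The second difficulty is that a product in a large assortment is rarely bought, so its utility is slow to learn. Such a product also has less influence on revenue. We choose the precision of each product so that the two effects cancel.

The third difficulty is that types explore at the same time. They must not duplicate each other's work, and a type with little to learn must not wait for one with much to learn. We let each type advance at its own pace and coordinate the measurements through shared *services*.

### 3.2. Details of the policy

**Cycles.** Divide time into cycles, each ending as soon as every type has appeared in it. The first visit of a type in a cycle is its *working visit*. Experiments use only working visits, and the policy updates only between cycles. At every visit not used for an experiment, the type is offered its current *default* assortment, which is initially empty. At most $\bar T=\lceil T/m\rceil$ cycles begin within the horizon.

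**Estimating one utility.** Suppose that type $i$ is offered $S\ni j$ a fixed number of times, buys $j$ on $a$ occasions, and buys nothing on $a_0$ occasions. We estimate $\theta_{ij}$ by
$$X=H(a)-H(a_0),\qquad\text{where } H(a)=\sum_{c=1}^a\frac1c. \tag{1}$$
As in entropy estimation (Grassberger 2003), harmonic numbers have much smaller bias than logarithms. A *probe* of $(i,j)$ offers the singleton $\{j\}$ to type $i$ exactly $s_0=\lceil\kappa L\rceil$ times and returns (1).

**Warm-up.** In a *survey of size $u$*, every type probes $u$ products drawn independently and uniformly. The survey returns the matrix $Z=\frac Nu\sum Xe_ie_j^\top$, summed over all its probes.

> **Algorithm 1: Warm-up**
>
> 1. Run surveys of sizes $u=\lceil n/m\rceil,\ 2\lceil n/m\rceil,\ 4\lceil n/m\rceil,\dots$ until $\hat\sigma:=\sigma_r(Z)/\sqrt{mN}$ is at least $4L^3\sqrt{n/(mu)}$.
> 2. Let $U^0$ and $V^0$ hold the top $r$ left and right singular vectors of the last $Z$, multiplied by $\sqrt m$ and $\sqrt N$ respectively. Obtain $U$ and $V$ by setting to zero all rows of norm greater than $b=8B\sqrt r/\hat\sigma$.
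> 3. Run a fresh survey $Z'$ of size $u'=\lceil L^7r^3n/(m\hat\sigma^2)\rceil$. Put $\hat M=U^\top Z'V/(mN)$ and $\hat Q=\hat M^{-1}$.

Write $U_i$ and $V_j$ for the rows of $U$ and $V$, viewed as column vectors. Define
$$x_i=\frac1N\sum_j\theta_{ij}V_j,\qquad y_j=\frac1m\sum_i\theta_{ij}U_i,\qquad M=\frac{U^\top\Theta V}{mN}.$$
A *sketch of type $i$* of size $t$ averages $XV_j$ over $t$ probes of $(i,j)$, with $j$ drawn independently and uniformly. A *sketch of product $j$* averages $XU_i$ over $t$ probes of $(i,j)$, with $i$ drawn independently and uniformly. These sketches estimate $x_i$ and $y_j$.

**Levels.** After the warm-up, each type runs Algorithm 2. It obtains estimates by sending *requests* to services indexed by $(\ell,k)$, where $0\le k\le\ell<L$. A request $(j,S,\omega)$ asks for $\theta_{ij}$ to within $2^{-k-9}$. The assortment $S$ is the one to offer if a direct measurement is needed, and $\omega$ scales the length of that measurement. Below, $\hat R$ and $\hat W$ denote $R_i$ and $W_i$ computed from the type's current estimate $\hat\theta\in\mathbb R^N$.

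> **Algorithm 2: Levels of type $i$**
>
> At level 0, send $(j,\{j\},1)$ to service $(0,0)$ for every $j$, and let $\hat\theta$ be the answers. Then, for $\ell=1,\dots,L$:
>
> 1. Let $\hat S$ maximize $\hat R$ over $\mathcal S_i$, put $\hat z=\hat R(\hat S)$, and make $\hat S$ the default.
> 2. Stop if $\ell=L$, or if $\hat R(S)<\hat z-2^{-\ell}$ for all feasible $S\ne\hat S$.
> 3. Define $h(S)=(1+\hat W(S))(\hat z+2^{-\ell}-\hat R(S))$. For each $j$, let $S_j$ minimize $h$ over feasible assortments containing $j$.
> 4. For each $j$ with $h(S_j)<1$, choose $k$ with $2^{-k}\le h(S_j)<2^{1-k}$, and send $(j,S_j,1+\hat W(S_j))$ to service $(\ell,k)$.
> 5. When all answers have arrived, substitute them into $\hat\theta$, keep the other coordinates, and move to the next level.

Since $h\ge2^{-\ell}$, step 4 gives $1\le k\le\ell$. A type that has stopped keeps its default, but it still takes part in sketches of products.

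**Services.** Among any $L^2$ consecutive cycles, one is reserved for each service. Service $(\ell,k)$ experiments only in its own cycles and uses sketches of size
$$t_k=\big\lceil rL^9\,(2^k/\hat\sigma+1/\hat\sigma^2)\big\rceil .$$
It works in *rounds* of $4L^2s_0t_k2^\ell$ consecutive cycles, counted from the end of the warm-up. A type with unanswered requests is a *client*. Requests sent during a round are served from the next round on. Level-0 requests count as sent during the first round, so no service works in its first round.

The service keeps one *reference sketch* $\hat x_i$ for each client and one reference sketch $\hat y_j$ for each requested product. View $\mathbb R^{rn}$ as having one block of $r$ coordinates per type and one per product. Let $\phi_{ij}\in\mathbb R^{rn}$ have $\hat y_j$ in block $i$, $\hat x_i$ in block $j$, and zeros elsewhere.

The service also keeps a list $\mathcal F$ of type–product pairs, initially empty, together with the matrix
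$$\Sigma=\lambda^2I+\sum_{f\in\mathcal F}\phi_f\phi_f^\top,\qquad \lambda=e^{-L/5}.$$
A pair $(i,j)$ is *spanned* if $\phi_{ij}^\top\Sigma^{-1}\phi_{ij}\le1$. Listed pairs are spanned, and a spanned pair remains so as the list grows.

> **Algorithm 3: One round of service $(\ell,k)$**
>
> Examine the clients one at a time, and give each client $i$ at most one job.
>
> 1. If the reference sketch of $i$, or of a product it requested, has not yet been assigned, assign one such sketch to $i$.
> 2. Otherwise, suppose that all these sketches were completed in earlier rounds and that some request $(j,S,\omega)$ of $i$ has $(i,j)$ unspanned. Append the first such pair to $\mathcal F$ immediately, and give $i$ the following *measurement*. Offer $S$ to type $i$ exactly $\lceil\kappa\omega4^kL^4\rceil$ times and compute $X$ by (1). Take fresh sketches $\check x$ of $i$ and $\check y$ of $j$. Record
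> $$Y_{ij}=X-(\check x-\hat x_i)^\top\hat Q\,(\check y-\hat y_j). \tag{2}$$
>
> Carry out the jobs. At the end of the round, every client whose sketches are complete and whose requested pairs are all spanned leaves with the answers
> $$\hat\theta_{ij}=\phi_{ij}^\top\Sigma^{-1}\sum_{f\in\mathcal F}\phi_fY_f. \tag{3}$$

If $\hat M$ is singular, or if some job does not fit in its round, the policy offers arbitrary assortments from then on. Both events are very unlikely.

**Remark 1 (Prior knowledge).** The policy uses $r$, $B$ and $T$. It does not use $\nu$, $\sigma$ or any gap.

**Remark 2 (Computation).** For any number $y$,
$$(1+\hat W(S))(y-\hat R(S))=y-\sum_{j\in S}(\rho_{ij}-y)e^{\hat\theta_j}.$$
This is the usual linearization of MNL revenue (Rusmevichientong et al. 2010). Steps 2 and 3 of Algorithm 2 thus reduce to linear optimization over $\mathcal S_i$ with one product forced in or out. Under totally unimodular constraints these are linear programs, as is step 1 (Davis et al. 2013). Everything else is linear algebra in dimension at most $rn$, so the policy runs in time polynomial in $n$, $T$ and $B$.

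## 4. Main results

**Assumption 4.1.** The matrix $\Theta$ has rank $r$ and entries in $[-B,B]$. Each family $\mathcal S_i$ contains all singletons and is closed under taking subsets.

**Theorem 1 (Regret of the policy).** *Under Assumption 4.1 there is an absolute constant $C$ such that, for every $\epsilon\in(0,1]$,*
$$\mathrm{Reg}(T)\le C\chi L^{16}\left[\frac{\kappa r^2}{\sigma}\,\Psi(\epsilon)+\epsilon\,\mu(\epsilon)\,T+\frac{\kappa r^3n}{\sigma^2}\right].$$

The policy does not depend on $\epsilon$, so the following bounds hold simultaneously.

**Corollary 4.1.** *Treat $r$, $B$ and $\chi$ as constants, and let $\tilde O$ hide powers of $\ln(nT)$.*

1. *If every type has a unique optimal assortment, then $\mathrm{Reg}(T)=\tilde O(\Psi(0)/\sigma+n/\sigma^2)$. Moreover $\Psi(0)\le n/\min_i\Delta_i$.*
2. *For all instances, $\mathrm{Reg}(T)=\tilde O(\sqrt{nT/\sigma}+n/\sigma^2)$.*
3. *Suppose that $\sigma$ is bounded below and $T\ge n$. Suppose also that, for some $\alpha\in[0,1]$ and all $x>0$, the fractions of types and of products with gap at most $x$ are $O(x^\alpha)$. Then $\mathrm{Reg}(T)=\tilde O(n^{(1+\alpha)/2}T^{(1-\alpha)/2})$.*

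*Proof.* For part 1, let $\epsilon\to0$. For part 2, use $\Psi(\epsilon)\le n/\epsilon$ and take $\epsilon=\min\{1,\sqrt{n/(\sigma T)}\}$. For part 3, summing over dyadic ranges of gaps gives $\Psi(\epsilon)=O(n\epsilon^{\alpha-1}\ln(2/\epsilon))$, and we take $\epsilon=\sqrt{n/T}$. ∎

### 4.1. Proof outline

**Confidence intervals.** Lemmas 4.1 and 4.2 control the basic estimator and the warm-up. Lemma 4.3 is the central step. It shows that a service answers all requests accurately, using a number of measurements proportional to the number of types and products involved.

**Validity of the requests.** Lemma 4.4 shows that accurate answers at one level lead to a good default and to inexpensive requests at the next.

**Bounding the regret.** A type or product is involved in service $(\ell,k)$ only if its gap is $O(2^{-k})$. Apart from a lower-order term, it costs that service about $2^k/\sigma$. Summing over services gives $\Psi/\sigma$.

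### 4.2. Confidence intervals

**Lemma 4.1.** *Let $X$ be computed by (1) from $s$ offers of $S$, and let $p=\min\{p_{ij}(S),p_{i0}(S)\}$. If $sp\ge L$, then $|\mathbb EX-\theta_{ij}|\le e^{-L}$. If $sp\ge12L$, then $|X-\theta_{ij}|\le8\sqrt{L/(sp)}$ with probability at least $1-4e^{-L}$.*

Theorem 1 is trivial when $n/\sigma^2>T$, so we assume $n/\sigma^2\le T$ in its proof.

**Lemma 4.2.** *With probability at least $1-e^{-L/2}$, the warm-up lasts $O(\kappa L^8r^3n/(m\sigma^2))$ cycles and the following hold.*

1. *$3\hat\sigma/4\le\sigma\le5\hat\sigma/4$.*
2. *The inverse $Q=M^{-1}$ exists, $\|Q\|\le2/\hat\sigma$, and $\theta_{ij}=x_i^\top Qy_j$ for all $i,j$.*
3. *$\|\hat Q\|\le4/\hat\sigma$ and $\|\hat Q-Q\|\le1/(\hat\sigma\sqrt{rn})$.*

Call a request $(j,S,\omega)$ from type $i$ to service $(\ell,k)$ *valid* if $j\in S\in\mathcal S_i$ and
$$1\le\omega\le2^{\ell-k+1},\qquad \min\{p_{ij}(S),p_{i0}(S)\}\ge\frac1{\kappa\omega},\qquad \omega g_i(S)\le3\cdot2^{-k},\qquad \Delta_i\le2^{1-k}. \tag{4}$$
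A *client-round* is a pair consisting of a type and a round during which that type is a client.

**Lemma 4.3.** *Fix a warm-up satisfying Lemma 4.2. Fix valid requests to service $(\ell,k)$ and their submission times, with each type submitting at most once. Let $n_{\ell k}$ be the total number of distinct types and products in these requests. With probability at least $1-e^{-L/2}$, the following hold throughout the first $\bar T$ cycles.*

1. *Every job fits in its round, and its offers have total regret at most $3s_0t_k$.*
2. *There are at most $2rLn_{\ell k}$ client-rounds.*
3. *Every answer has error at most $2^{-k-9}$.*

### 4.3. Revenue estimates and convergence

Call an estimate of type $i$ *accurate at level $\ell\ge1$* if $\max_j|\hat\theta_j-\theta_{ij}|\le2^{-9}$ and
$$|\hat R(S)-R_i(S)|\le\tfrac18\big(g_i(S)+2^{-\ell}\big)\qquad\text{for all }S\in\mathcal S_i. \tag{5}$$

**Lemma 4.4.** *The level-0 requests are valid, and answers with error at most $2^{-9}$ give an estimate that is accurate at level 1. If the estimate of type $i$ is accurate at level $\ell$, then the following hold.*

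1. *The default satisfies $g_i(\hat S)\le2^{-\ell}$. If the type stops and $\ell<L$, then $\hat S$ is optimal. If it does not stop, then $\Delta_i<2^{1-\ell}$.*
2. *Its level-$\ell$ requests are valid.*
3. *If they are answered with the requested precision, the new estimate is accurate at level $\ell+1$.*

## 5. Lower bounds and near-optimality of the proposed policy

In the following theorem, $d_1,\dots,d_p$ prescribe the gaps and $w$ prescribes the conditioning.

**Theorem 2 (Lower bound).** *Fix integers $r,w,p\ge1$ and numbers $d_1,\dots,d_p\in(0,1/16]$. Put*
$$q=wp,\qquad m=(r+1)q,\qquad N=m+1,\qquad D=w\sum_{a=1}^p\frac1{d_a}.$$
*There is a finite family of instances satisfying Assumption 4.1, with $B=1$ and uniform arrivals, that differ only in $\Theta$ and have the following properties.*

1. *Every member has $\sigma\ge1/(3rw)$ and $\Psi(0)\le4rD$.*
2. *If $T\ge(44m/\min_ad_a)^8$, then every policy has regret at least $wD\ln T/128$ on some member.*

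*On that member,*
$$\mathrm{Reg}(T)\ge\frac{\Psi(0)\ln T}{1536\,r^2\sigma}.$$

**Remark 3 (Optimality).** For fixed $r$, this matches the leading term of Corollary 4.1(1) up to logarithms. Taking $p=1$ gives regret $\Omega(mN\ln T/d_1)$, which is the order obtained by learning each type separately. The dependence $\sqrt{nT}$ in Corollary 4.1(2) cannot be improved either. Let all types be identical, give half the products utility 1 and revenue 0, and allow one product per offer. Then $r=1$, $\sigma=\Omega(1)$, and the other products form a Bernoulli bandit with minimax regret $\Omega(\sqrt{NT})$ for $T\ge N$ (Auer et al. 2002).

### 5.1. Proof overview

Changing the latent factors of one type and one product can raise a single nearly optimal entry by $\eta$. This moves other entries by only $\sqrt{\eta/w}$, and those entries are expensive to sample. To rule out all such changes, a policy must either test the pairs one by one or pay for the expensive entries.

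### 5.2. Construction of the instances

Assortments contain at most one product. Partition the types into blocks $I_0,\dots,I_r$ of size $q$. Partition the products into blocks $J_0,\dots,J_r$ of size $q$ and one extra product $\star$. Split each of $I_0$ and $J_0$ into $p$ groups of size $w$.

Product $\star$ has revenue 1 for every type. A pair in $I_0\times J_0$ whose type and product both belong to group $a$ has revenue $1-2d_a$; call it a *candidate of group $a$*. All other revenues are zero.

The base instance is
$$\Theta=w^{-1}\mathbf 1_{I_1}\mathbf 1_{J_1}^\top+\sum_{c=2}^r\mathbf 1_{I_c}\mathbf 1_{J_c}^\top .$$
Here $\{\star\}$ is optimal for every type and earns $1/2$. A candidate of group $a$ has gap $d_a$, and every other offer has gap $1/2$.

For each candidate $(i,j)$ of group $a$, put $\eta=16d_a$. Form an alternative instance by replacing the first term of $\Theta$ with
$$\big(w^{-1/2}\mathbf 1_{I_1}+\sqrt\eta\,e_i\big)\big(w^{-1/2}\mathbf 1_{J_1}+\sqrt\eta\,e_j\big)^\top .$$
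This sets entry $(i,j)$ to $\eta$ and the entries in $\{i\}\times J_1$ and $I_1\times\{j\}$ to $\sqrt{\eta/w}$. No other entry changes. Since $e^\eta/(1+e^\eta)\ge1/2+\eta/5$ on $[0,1]$, the offer $\{j\}$ now earns at least $1/2+d_a$ from type $i$.

### 5.3. Proof of Theorem 2

In every member, the $r$ rank-one terms have disjoint row supports and disjoint column supports. The rank is therefore $r$, and $\sigma\ge q/(wN)\ge1/(3rw)$.

Types and products in group $a$ have gaps at least $d_a$. Product $\star$ has gap at least $\min_ad_a$, and the remaining $2rq$ gaps are at least $1/2$. Since $D\ge16q$, we get $\Psi(0)\le3D+4rq\le4rD$. This proves part 1.

For part 2, the condition on $T$ implies $\sqrt T\ge wD\ln T/128$. We may therefore assume that the policy has regret at most $\sqrt T$ on every member.

Fix a candidate $(i,j)$ of group $a$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history under the base instance and under its alternative. Let $\mathcal E$ be the event that $j$ is offered to type $i$ at least $T/(2m)$ times. Markov's inequality gives $\mathbb P(\mathcal E)\le2m/(d_a\sqrt T)$.

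By Chebyshev's inequality, type $i$ arrives at least $3T/(4m)$ times, except with probability $16m/T$. Under $\mathbb P'$, each visit at which it is not offered $j$ costs at least $d_a$. Hence $\mathbb P'(\mathcal E^c)\le16m/T+4m/(d_a\sqrt T)$, and
$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\le\frac{22m}{d_a\sqrt T}\le\tfrac12T^{-1/4}.$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac14\ln T$.

Under $\mathbb P$, let $\tau_{ij}$, $A_i$ and $A'_j$ be the expected numbers of offers in $\{(i,j)\}$, $\{i\}\times J_1$ and $I_1\times\{j\}$. Two Bernoulli laws whose log-odds differ by $x$ have divergence at most $x^2/8$. The chain rule for divergence therefore gives
$$\eta^2\tau_{ij}+\frac\eta w(A_i+A'_j)\ge2\ln T .$$
Sum this over the $w^2$ candidates of group $a$ and divide by $256d_a$ to obtain
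$$d_a\sum_{i,j}\tau_{ij}+\frac1{16}\Big(\sum_iA_i+\sum_jA'_j\Big)\ge\frac{w^2\ln T}{128\,d_a}.$$
The left side is at most the regret that these offers cause in the base instance. Different groups involve disjoint sets of offers, so summing over $a$ proves part 2. ∎

## 6. Extension to scalar rewards

In a contextual low-rank bandit, the retailer offers exactly one of $N\ge2$ products and observes an independent reward in $[0,1]$ with mean $\theta_{ij}$.

**Corollary 6.1.** *Theorem 1 holds for this model with $B=1$. In particular, a polynomial-time policy has regret*
$$\tilde O\Big(\chi r\sqrt{(m+N)T/\sigma}+\chi r^3(m+N)/\sigma^2\Big).$$

*Proof.* Run the policy with $\mathcal S_i$ equal to the singletons, $R_i(\{j\})=\theta_{ij}$, $\hat W=0$, an arbitrary initial default, and the sample mean in place of (1). The sample mean is unbiased, and Hoeffding's inequality gives Lemma 4.1 with $p=1$. The second condition in (4) is then unnecessary, and Lemmas 4.2 and 4.3 follow as before.

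Parts 1 and 2 of Lemma 4.4 have the same proofs. For part 3, inequality (11) shows that the new error in $\theta_{ij}$ is at most
$$2^{-9}h(\{j\})\le2^{-9}\cdot\tfrac54\big(g_i(\{j\})+2^{-\ell}\big),$$
which gives (5) at level $\ell+1$. Accuracy at level 1 is immediate. The argument of Appendix A.3 now applies unchanged. Finally, take $\epsilon=\min\{1,r\sqrt{n/(\sigma T)}\}$. ∎

## 7. Conclusions and future work

**Summary and main insights.** When the utility matrix has low rank and is well conditioned, personalized assortments can be learned efficiently at a cost that adds over types and products. No knowledge of the separation is needed. The reason is that the nonlinear part of a low-rank model is much cheaper to measure than its linear part.

**Limitations and future research.** The constants and the power of $L$ are large, and we have not tested the policy numerically. Theorem 2 does not show that the additive term $n/\sigma^2$, or the dependence on $r$, $e^B$ and $\chi$, is optimal. It also concerns only the logarithmic regime, so it does not show that a $\sqrt T$ bound must depend on $\sigma$. Our analysis requires exact low rank and a fixed catalog. Approximate low rank and limited inventories are natural next steps.

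## Appendix A. Proof of Theorem 1

Call a quantity *moderate* if it is at most $(\kappa nTL)^{20}$. By the choice of $L$, moderate quantities are at most $e^{L/10}$. Every union bound below covers a moderate number of events, each having probability at most a moderate multiple of $e^{-L}$. We also use $L\ge10^4$ to absorb constants.

We use the following form of Bernstein's inequality (Tropp 2012, Theorem 1.6). Let $A_1,A_2,\dots$ be finitely many independent, centered $d\times d'$ random matrices with $\|A_l\|\le K$. Suppose that $\sum_l\mathbb EA_lA_l^\top$ and $\sum_l\mathbb EA_l^\top A_l$ both have norm at most $v$. Then
$$\Big\|\sum_lA_l\Big\|\le2\sqrt{vL}+2KL\qquad\text{with probability at least }1-(d+d')e^{-L}. \tag{6}$$

### A.1. Properties of the utility estimates

**Proof of Lemma 4.1.** We have $H(a)=\int_0^1\frac{1-x^a}{1-x}\,dx$. If $a$ is binomial with parameters $s$ and $\pi$, the substitution $y=\pi(1-x)$ gives
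$$\mathbb EH(a)=\int_0^\pi\frac{1-(1-y)^s}{y}\,dy=\sum_{c=1}^s\frac{1-(1-\pi)^c}{c}.$$
Consequently,
$$\mathbb EX=\sum_{c=1}^s\frac{(1-p_{i0}(S))^c-(1-p_{ij}(S))^c}{c}.$$
The corresponding infinite series equals $\ln(p_{ij}(S)/p_{i0}(S))=\theta_{ij}$. The omitted tail has absolute value at most $(1-p)^s/(sp)\le e^{-L}$.

Now let $sp\ge12L$. By the Chernoff bound, both counts are within a factor $1\pm\sqrt{3L/(sp)}$ of their means, except with probability $4e^{-L}$. For $a\ge1$, the number $H(a)-\ln a$ exceeds Euler's constant by an amount in $[0,1/(2a)]$. Hence
$$|X-\theta_{ij}|\le4\sqrt{3L/(sp)}+1/(sp)\le8\sqrt{L/(sp)}.\qquad∎$$

A singleton has $p\ge1/\kappa$. Every probe therefore satisfies
$$|\mathbb EX-\theta_{ij}|\le e^{-L},\qquad |X|\le1+\ln s_0\le L. \tag{7}$$

**Proof of Lemma 4.2.** *Part 1.* A survey of size $u\ge n/m$ is a sum of independent matrices. After centering, they satisfy the hypotheses of (6) with $K=2LN/u$ and $v=L^2Nn/u$. Together with (7), this shows that for moderate $u$,
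$$\frac{\|Z-\Theta\|}{\sqrt{mN}}\le L^3\sqrt{\frac n{mu}}=:\delta_u,$$
except with probability $ne^{-L}$.

On these events $|\hat\sigma-\sigma|\le\delta_u$. Step 1 of Algorithm 1 thus ends no later than the first $u$ with $\delta_u\le\sigma/5$, so its last survey has $u\le50L^6n/(m\sigma^2)$. This gives the stated duration. At termination $\delta_u\le\hat\sigma/4$, which gives part 1.

*Part 2.* The trimming in step 2 follows an idea of Keshavan et al. (2010). The rows of $U^0$ have mean squared norm $r$, and so do the rows of $V^0$. In each matrix, at most a fraction $r/b^2$ of the rows is therefore set to zero.

Let $\bar\Theta$ be $\Theta$ with the corresponding rows and columns set to zero. Bounding the spectral norm by the Frobenius norm gives
$$\|\bar\Theta-\Theta\|/\sqrt{mN}\le2B\sqrt r/b=\hat\sigma/4.$$
Thus $M=(U^0)^\top\bar\Theta V^0/(mN)$ is within $\hat\sigma/2$ of $(U^0)^\top ZV^0/(mN)$, whose least singular value is $\hat\sigma$. It follows that $\|Q\|\le2/\hat\sigma$.

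Write $\Theta=FG^\top$, where $F$ and $G$ have $r$ columns. Then $M=(U^\top F/m)(G^\top V/N)$, so both factors are invertible, and
$$x_i^\top Qy_j=F_i^\top(G^\top V/N)\,M^{-1}(U^\top F/m)\,G_j=F_i^\top G_j=\theta_{ij}.$$
This is the standard identity behind two-sided matrix sketching (Clarkson and Woodruff 2009).

*Part 3.* Each entry of $\hat M$ is an average of $mu'$ independent terms of the form $XU_{ia}V_{ja'}$. The columns of $U$ and $V$ have mean square at most 1, and $|U_{ia}V_{ja'}|\le\sqrt m\,b$. By (6) and (7), with high probability each entry of $\hat M-M$ has absolute value at most
$$\frac{2L^{3/2}}{\sqrt{mu'}}+\frac{4L^2\sqrt m\,b}{mu'}+e^{-L}\le\frac{\hat\sigma}{8r\sqrt{rn}}.$$
Hence $\|\hat M-M\|\le\hat\sigma/(8\sqrt{rn})$, and so $\|\hat Q\|\le4/\hat\sigma$. The last claim follows from $\hat Q-Q=\hat Q(M-\hat M)Q$. ∎

**Proof of Lemma 4.3.** Write $t=t_k$ and $\eta=2^{-k}$. The service does nothing in its first round, so we may assume $2^\ell t\le T$. We analyze the version of the service in which every job is completed. It agrees with the actual service as long as all jobs fit.

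*Part 1.* By (4), the direct part of a measurement uses at most $4\kappa L^42^{\ell+k}\le s_0t2^\ell$ offers. Their total regret is at most $6\kappa L^42^k\le s_0t$. Each sketch uses $s_0t$ offers, so a job has regret at most $3s_0t$.

A round contains at most $m$ sketches of products. The number of their probes that fall on a given type is binomial with mean at most $t$, and it exceeds $2t$ with probability at most $e^{-t/3}$. Outside these events, each type needs at most $3s_0t+s_0t2^\ell\le4s_0t2^\ell$ working visits. The round provides that many.

*Part 2.* We use the standard determinant argument for linear bandits (Lattimore and Szepesvári 2020, Chapter 19). Appending an unspanned pair at least doubles $\det\Sigma$. All feature vectors lie in a coordinate subspace of dimension $rn_{\ell k}$ and have squared norm at most $2L^2b^2$. No pair is listed twice. Therefore
$$2^{|\mathcal F|}\le\big(1+2mNL^2b^2/\lambda^2\big)^{rn_{\ell k}}\le(1+e^{L/2})^{rn_{\ell k}},$$
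which gives $|\mathcal F|\le rLn_{\ell k}$. There are also at most $n_{\ell k}$ reference sketches.

A client is without a job in at most three rounds:

- the round in which it submits its requests;
- one round in which all its sketches are assigned but some are incomplete;
- one round in which all its pairs are spanned, after which it leaves.

The number of client-rounds is thus at most $(rL+4)n_{\ell k}\le2rLn_{\ell k}$.

*Part 3.* We first bound the error of a sketch. A coordinate of a sketch averages $t$ independent terms, each bounded by $Lb$ and with second moment at most $L^2$. Its bias is at most $e^{-L}$. Since $t\ge b^2$, inequality (6) shows that a sketch has error at most $\delta:=L^3\sqrt{r/t}$, except with probability $2re^{-L}$. By the choice of $t$,
$$\delta^2\le\hat\sigma\eta L^{-3}. \tag{8}$$

Condition on all reference sketches, and assume that $\xi_i=x_i-\hat x_i$ and $\zeta_j=y_j-\hat y_j$ all have norm at most $\delta$. Algorithm 3 never uses a recorded value $Y_f$ to assign jobs or release clients. The entire schedule is therefore fixed under this conditioning. The values $Y_f$ are independent, because they use disjoint fresh samples.

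Let $\beta\in\mathbb R^{rn}$ have $Q^\top x_i$ in block $i$ and $Q\zeta_j$ in block $j$, with unused blocks set to zero. Its norm is moderate. Lemma 4.2 gives the exact identity
$$\theta_{ij}=x_i^\top Q\hat y_j+\hat x_i^\top Q\zeta_j+\xi_i^\top Q\zeta_j=\phi_{ij}^\top\beta+\xi_i^\top Q\zeta_j. \tag{9}$$
For a measured pair $f=(i,j)$, define its noise by
$$E_f=Y_f-\phi_f^\top\beta=(X-\theta_{ij})+\xi_i^\top Q\zeta_j-(\check x-\hat x_i)^\top\hat Q(\check y-\hat y_j).$$

The noise is small. By (4), Lemma 4.1 applies to $X$ with $sp\ge4^kL^4$. Together with (8), this gives
$$|E_f|\le8\eta L^{-3/2}+\delta^2\|Q\|+4\delta^2\|\hat Q\|\le9\eta L^{-3/2},$$
except with probability $(4+4r)e^{-L}$.

Its mean is much smaller. The vectors $\check x-\hat x_i$ and $\check y-\hat y_j$ are independent, and their means are within $\sqrt r\,e^{-L}$ of $\xi_i$ and $\zeta_j$. Hence $\mathbb EE_f$ equals $\xi_i^\top(Q-\hat Q)\zeta_j$ up to a moderate multiple of $e^{-L}$.

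Let $\bar E_f=E_f\mathbf 1\{|E_f|\le9\eta L^{-3/2}\}$. Since $|E_f|$ is always moderate, this truncation changes the mean by at most another moderate multiple of $e^{-L}$. By (8) and Lemma 4.2(3),
$$|\mathbb E\bar E_f|\le\frac{2\eta}{L^3\sqrt{rn}}. \tag{10}$$

Now consider an answered pair $(i,j)$, with $\mathcal F$ and $\Sigma$ taken at the time of the answer. Put $\alpha_f=\phi_{ij}^\top\Sigma^{-1}\phi_f$. The definition of $\Sigma$ and the spanning condition give
$$\phi_{ij}=\sum_f\alpha_f\phi_f+\lambda^2\Sigma^{-1}\phi_{ij},\qquad \sum_f\alpha_f^2+\lambda^2\|\Sigma^{-1}\phi_{ij}\|^2=\phi_{ij}^\top\Sigma^{-1}\phi_{ij}\le1 .$$
Combining these with (3) and (9),
$$|\hat\theta_{ij}-\theta_{ij}|\le\Big|\sum_f\alpha_fE_f\Big|+\lambda\|\beta\|+|\xi_i^\top Q\zeta_j| .$$
The last two terms total at most $e^{-L/10}+2\eta L^{-3}\le\eta/L$.

For the first term, a union bound lets us replace every $E_f$ by $\bar E_f$. We have $\sum_f|\alpha_f|\le\sqrt{|\mathcal F|}\le\sqrt{rnL}$. By Hoeffding's inequality and (10), except with probability $2e^{-L}$,
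$$\Big|\sum_f\alpha_f\bar E_f\Big|\le9\eta L^{-3/2}\sqrt{2L}+\sqrt{rnL}\cdot\frac{2\eta}{L^3\sqrt{rn}}\le\frac{14\eta}L .$$
The error is thus at most $15\eta/L\le2^{-k-9}$. A union bound over the answered pairs completes the proof. ∎

### A.2. Properties of the revenue estimates

**Proof of Lemma 4.4.** Drop the index $i$, and write $z=R(S^*)$ and $\eta=2^{-\ell}$.

*Part 1.* By (5), $\hat R(S^*)\ge z-\eta/8$, and every feasible $S$ has $\hat R(S)\le z-\frac78g(S)+\eta/8$. Hence $|\hat z-z|\le\eta/8$. Using (5) again,
$$\tfrac34\big(g(S)+\eta\big)\le\hat z+\eta-\hat R(S)\le\tfrac54\big(g(S)+\eta\big). \tag{11}$$
Taking $S=\hat S$ gives $g(\hat S)\le\eta/3$.

Since $\hat R(S^*)\ge\hat z-\eta/4$, the revenue test in step 2 can succeed only if $\hat S=S^*$. Conversely, if $\Delta\ge2\eta$, then every $S\ne S^*$ has $\hat R(S^*)-\hat R(S)\ge\frac78\Delta-\frac14\eta>\eta$, so the test succeeds.

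*Part 2.* Consider a request with $\omega=1+\hat W(S_j)$. From $\eta\omega\le h(S_j)<2^{1-k}$ we get $\omega\le2^{\ell-k+1}$. Accuracy gives $1+W(S_j)\le2\omega$, so both choice probabilities in (4) are at least $e^{-B}/(2\omega)$. By (11), $\omega g(S_j)\le\frac43h(S_j)\le3\cdot2^{-k}$. Finally, part 1 gives $\Delta<2^{1-\ell}\le2^{1-k}$.

*Part 3.* We first prove a perturbation bound that does not involve $|S|$. Let $\theta'$ differ from $\theta$ by at most $\delta\le2^{-9}$ on $S$, and mark the quantities computed from $\theta'$ with primes. Since $\sum_{j\in S}(\rho_j-R(S))v_j=R(S)$,
$$R'(S)-R(S)=\frac{\sum_{j\in S}(\rho_j-R(S))(v_j'-v_j)}{1+W'(S)}.$$
The set $\{j\in S:\rho_j>z\}$ is feasible, so its revenue is at most $z$. Equivalently, $\sum_{j\in S}(\rho_j-z)^+v_j\le z\le1$. Since $R(S)\ge0$, it follows that
$$\sum_{j\in S}|\rho_j-R(S)|\,v_j\le2\sum_{j\in S}(\rho_j-R(S))^+v_j\le2\big(1+g(S)W(S)\big).$$
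Using $|v'_j-v_j|\le2\delta v_j$ and $1+W'(S)\ge(1+W(S))/2$, we obtain
$$|R'(S)-R(S)|\le8\delta\Big(\frac1{1+W(S)}+g(S)\Big). \tag{12}$$

Let $\theta'$ be the new estimate. Whether or not $j$ was requested, $|\theta_j'-\theta_j|\le2^{-9}\min\{1,h(S_j)\}$. Moreover, $h(S_j)\le h(S)$ whenever $j\in S$. We may therefore take $\delta=2^{-9}\min\{1,h(S)\}$ in (12).

By (11) and $1+\hat W(S)\le2(1+W(S))$, we have $h(S)/(1+W(S))\le\frac52(g(S)+\eta)$. Thus
$$|R'(S)-R(S)|\le2^{-6}\cdot\tfrac72\big(g(S)+\eta\big)\le\tfrac18\big(g(S)+\eta/2\big),$$
which is (5) at level $\ell+1$.

*Level 0.* These requests are valid because all gaps are at most 1 and singletons have choice probabilities at least $1/\kappa$. Inequality (12) with $\delta=2^{-9}$ gives accuracy at level 1. ∎

### A.3. Putting it all together

**The good event.** The policy's evolution from cycle to cycle depends only on its own randomization and on the choices made at working visits. It is therefore independent of the arrival sequence. We let it run for $\bar T$ full cycles, which can only increase the regret.

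The requests to a level-$\ell$ service, and their submission times, are determined by the warm-up and the services at lower levels. Those services use other cycles and no data from level $\ell$ or above. This device for obtaining independence goes back to Auer (2002). We may thus condition on the lower levels and apply Lemmas 4.4 and 4.3 alternately, by induction on $\ell$.

The conclusions of Lemmas 4.2–4.4 then hold simultaneously, except with probability $(L^2+1)e^{-L/2}\le1/T$. The exceptional event contributes at most 1 to $\mathrm{Reg}(T)$. We work on its complement.

The expected length of a cycle is at most $(1+\ln m)/\min_i\nu_i$. By Wald's identity, each type makes at most $\chi L$ visits per cycle in expectation. The warm-up therefore costs $O(\chi\kappa L^9r^3n/\sigma^2)$. The defaults of stopped types have gaps at most $2^{-L}$ and cost $O(\chi)$ in total.

All remaining regret comes from jobs and from the defaults of types that have not stopped. Each such type is a client of some service at its current level $\ell$, and its default has gap at most $2^{-\ell}$.

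**Levels with $2^{-\ell}\ge\epsilon$.** Counting both the default and the job, one client-round of service $(\ell,k)$ costs at most
$$\chi L\cdot2^{-\ell}\cdot4L^2s_0t_k2^\ell+3s_0t_k\le14\chi\kappa L^4t_k .$$
By (4), each type and product involved in this service has gap at most $3\cdot2^{-k}$. Since $\epsilon\le2^{-\ell}\le2^{-k}$, each contributes at least $2^k/4$ to $\Psi(\epsilon)$. Hence $2^kn_{\ell k}\le4\Psi(\epsilon)$, and
$$n_{\ell k}t_k=O\Big(rL^9\Big(\frac{\Psi(\epsilon)}\sigma+\frac n{\sigma^2}\Big)\Big).$$
There are at most $2rLn_{\ell k}$ client-rounds in this service, and at most $L^2$ services. These levels therefore cost
$$O\Big(\chi\kappa r^2L^{16}\Big(\frac{\Psi(\epsilon)}\sigma+\frac n{\sigma^2}\Big)\Big).$$

**Levels with $2^{-\ell}<\epsilon$.** By Lemma 4.4(1), every client at these levels has $\Delta_i<2\epsilon$. There are $m\mu(\epsilon)$ such types. The defaults of one such type cost at most $\chi L\epsilon\bar T$.

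No service works in its first round, so the type receives at most $\bar T/(4L^2s_0t_k2^\ell)$ jobs from service $(\ell,k)$. Each job costs at most $3s_0t_k$. Summed over the services at these levels, its jobs cost at most $\epsilon\bar T$.

These levels thus cost at most $2\chi L\epsilon\mu(\epsilon)(T+m)$. The term involving $m$ is absorbed by the last term of Theorem 1. Adding all contributions proves the theorem. ∎

## References

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5). arXiv:1706.03880.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Baby, D., S. Pal. 2024. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.

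Chen, X., Y. Wang. 2018. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5).

Clarkson, K., D. Woodruff. 2009. Numerical linear algebra in the streaming model. *STOC*.

Davis, J., G. Gallego, H. Topaloglu. 2013. Assortment planning under the multinomial logit model with totally unimodular constraint structures. Technical report, Cornell University.

Grassberger, P. 2003. Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Jain, P., S. Pal. 2023. Online low rank matrix completion. *ICLR*. arXiv:2209.03997.

Jedra, Y., W. Réveillard, S. Stojanovic, A. Proutiere. 2024. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*. arXiv:2402.15739.

Jun, K.-S., R. Willett, S. Wright, R. Nowak. 2019. Bilinear bandits with low-rank structure. *ICML*.

Kallus, N., M. Udell. 2020. Dynamic assortment personalization in high dimensions. *Operations Research* 68(4). arXiv:1610.05604.

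Katariya, S., B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. 2017. Stochastic rank-1 bandits. *AISTATS*.

Keshavan, R., A. Montanari, S. Oh. 2010. Matrix completion from a few entries. *IEEE Transactions on Information Theory* 56(6).

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Lattimore, T., C. Szepesvári, G. Weisz. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lee, C.-W., Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. 2023. Context-lumpable stochastic bandits. *NeurIPS*.

Lee, J., M. Oh. 2024. Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.

Lee, S. J., W. W. Sun, Y. Liu. 2024. Low-rank online dynamic assortment with dual contextual information. Preprint.

Lu, C., Z. Zhang. 2026. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

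Pal, S., A. Suggala, K. Shanmugam, P. Jain. 2023. Optimal algorithms for latent bandits with cluster structure. *AISTATS*. arXiv:2301.07040.

Rusmevichientong, P., Z.-J. M. Shen, D. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58(6).

Sauré, D., A. Zeevi. 2013. Optimal dynamic assortment planning with demand learning. *Manufacturing & Service Operations Management* 15(3).

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).
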